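# On the Size of Minimal Total Dual Integral Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schrijver proved that a full-dimensional rational polyhedron has a unique minimal total dual integral system with integral left hand sides. We sharpen this theorem by bounding the number of inequalities in the system. For full-dimensional integral polytopes in $[0,R]^n$, the largest possible number is of exact order $R^{n(n-1)/2}$ when $n\geqslant 2$ is fixed, and is $(nR^2)^{(1/4+o(1))n^2}$ as $n\to\infty$, uniformly in the integer $R\geqslant 1$. For full-dimensional $\{0,1\}$-polytopes it is therefore $n^{(1/4+o(1))n^2}$. In both cases the exponent is half that of the classical upper bound, and it is attained by simplices.

## 1. INTRODUCTION

Let $P=\{x\mid Ax\leqslant b\}$ be a rational polyhedron in $\mathbb R^n$, with $n\geqslant 2$ (we use [16] for the basic theory of polyhedra and lattices; $wx$ is an inner product and $|w|$ a Euclidean length). The system $Ax\leqslant b$ is *total dual integral* (*t.d.i.*) if, whenever $w$ is integral and

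$$\min\{yb\mid y\geqslant 0,\ yA=w\} \tag{1}$$

is finite, some integral $y$ is optimal. Giles and Pulleyblank [7] proved that $P$ always has a t.d.i. description with $A$ integral. Schrijver [15, Theorem 2] proved that, for $P$ of full dimension, one such description is contained in all others. We write $s(P)$ for the number of inequalities in this minimal system.

Schrijver's theorem does not say how large $s(P)$ can be. Let $V$ be an integral matrix containing the edge directions of $P$, and let $\Delta_j=\Delta_j(V)$ be the largest absolute value of a subdeterminant of $V$ of order at most $j$ (the empty determinant counts, so $\Delta_0=1$). Each left hand side of the minimal system lies in a parallelepiped spanned by primitive facet normals. So its components are at most $n\Delta_{n-1}$ in absolute value (cf. Cook, Gerards, Schrijver, and Tardos [5]), and

$$s(P)\leqslant (2n\Delta_{n-1}+1)^n. \tag{2}$$

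For integral polytopes in $[0,R]^n$ this gives $O(R^{n(n-1)})$ for fixed $n$, and $(nR^2)^{(1/2+o(1))n^2}$ for $n\to\infty$.

We know of no earlier general bound with smaller exponents. The height estimates of Liu, Trotter, and Ziegler [13] and Henk and Weismantel [11] do not change them. Nor does the familiar bound for a simplicial cone in terms of its determinant (see, e.g., Fukshansky and Kostopoulou [6]), since a normal cone can have determinant of order $R^{n(n-1)}$. More is known for special classes. Kézdy and Lehel [17] determined the minimal system for length polyhedra of interval orders, and Grappe and Vallée [8] showed that it has $O(n^2)$ inequalities for full-dimensional box-integer simplicial cones.

In this paper we show that every rational polyhedron $P\neq\mathbb R^n$ of full dimension satisfies

$$s(P)\leqslant c_n\,\varphi(P)\,\Delta_1\Delta_2\cdots\Delta_{n-1}. \tag{3}$$

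Here $\varphi(P)$ is the number of flags of $P$, and $c_n$ denotes, throughout the paper, a positive constant depending only on $n$, not always the same one. A finer form of (3) is Theorem 3.

For integral polytopes we remove the dependence on $\varphi(P)$ and find the correct exponents. Let $s(n,R)$ be the maximum of $s(P)$ over all full-dimensional integral polytopes in $[0,R]^n$, where $R$ is a positive integer. We prove that

$$s(n,R)=\Theta\big(R^{n(n-1)/2}\big)\qquad\text{for fixed } n \tag{4}$$

(Theorem 5, which also covers boxes with unequal sides), and that

$$s(n,R)=(nR^2)^{(1/4+o(1))n^2}\qquad\text{as } n\to\infty,\text{ uniformly in } R \tag{5}$$

(Theorem 8). The lower bounds come from explicit simplices.

## 2. THE SIZE OF THE MINIMAL SYSTEM

A nonzero integral vector in a pointed rational cone $K$ is *irreducible* if it is not a sum of two nonzero integral vectors in $K$. The *normal cone* of a face of $P$ consists of the vectors $w$ for which that face lies in the set of maximizers of $wx$ over $P$. If $P$ has full dimension, these cones are pointed. We use the following description from the proof of [15, Theorem 2]: the minimal t.d.i. system consists of the inequalities

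$$wx\leqslant\max\{wx'\mid x'\in P\},$$

where $w$ runs through the irreducible vectors of the normal cones of the minimal faces of $P$.

If $w$ is irreducible in $K$, the only integral vectors in $K\cap(w-K)$ are $0$ and $w$. We first bound the radii of such a polytope in every dimension. Lattice width has been related to subdeterminants and to irreducible vectors by Henk, Kuhlmann, and Weismantel [10] and by Celaya, Kuhlmann, Paat, and Weismantel [4]. What we need is a separate estimate for each order of subdeterminant.

We use Khinchine's flatness theorem (see Kannan and Lovász [12]). It says that if a convex body in a $d$-dimensional space misses a lattice of rank $d$, then some nonzero linear function, integral on the lattice, varies over the body by at most a constant depending on $d$. The same holds, with four times the constant, for bodies with at most two lattice points. Indeed, a convex body contains three disjoint translates of itself scaled by $\frac14$, and one of these misses the lattice. Let $f\geqslant 1$ be a constant valid for this version and all $d\leqslant n$.

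**PROPOSITION 1.** *Let $V$ be an integral matrix with $n$ columns, let $b\geqslant 0$, and suppose that $Q=\{z\mid Vz\leqslant b\}$ is bounded and contains at most two integral vectors. Then, for $0\leqslant j<n$, each $(n-j)$-dimensional ball in $Q$ has radius at most $c_n\Delta_j(V)$.*

*Proof.* Take a basis matrix for the linear space parallel to the ball, and choose $n-j$ coordinates on which its minor is largest in absolute value. We may assume that they are the last $n-j$ coordinates. On this space, the other coordinates are linear combinations of them with coefficients in $[-1,1]$. So if the ball has radius $n^2\rho$ and $\pi$ is the projection onto the last $n-j$ coordinates, then $\pi(Q)$ contains a cube with half-side $\rho$.

Put $\gamma=2^n(n+1)f$ and $a=f\gamma^n\Delta_j$. It suffices to show that $\rho\leqslant(j+1)a$, so suppose otherwise. Let $D$ be the convex hull of the rows of $V$ and $-V$. We construct linearly independent integral vectors $u_1,\dots,u_{j+1}$ such that, with

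$$L_i=\{z\mid u_1z=\dots=u_iz=0\},\qquad Q_i=Q\cap L_i,$$

the following hold:

(i) $u_i\in 2^{i-1}(n+1)f\,D$;

(ii) $\pi(Q_i)$ contains the concentric cube with half-side $\rho-ia$.

As $L_{j+1}$ has dimension $n-j-1$, this is a contradiction.

Suppose $u_1,\dots,u_i$ have been found, where $0\leqslant i\leqslant j$. Write $\omega(u)$ for the difference between the maximum and the minimum of $uz$ on $Q_i$. We first find an integral vector $u=u_{i+1}$ that does not vanish on $L_i$, satisfies (i), and has $\omega(u)\leqslant f$.

If some row $v$ of $V$ does not vanish on $L_i$ and has $\omega(v)\leqslant 1$, take $u=v$. Otherwise $Q_i$ has full dimension in $L_i$. The flatness theorem then gives a nonzero linear function on $L_i$, integral on $L_i\cap\mathbb Z^n$, that varies by at most $f$ on $Q_i$. It is the restriction of an integral vector $u$, because $L_i\cap \mathbb Z^n$ is a direct summand of $\mathbb Z^n$.

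Let $g$ be the centroid of $Q_i$. Each inequality whose row $v$ does not vanish on $L_i$ has slack at least $\omega(v)/(n+1)>1/(n+1)$ at $g$. So $g\pm z\in Q_i$ whenever $z\in L_i$ and $\|Vz\|_\infty\leqslant 1/(n+1)$. Hence

$$|uz|\leqslant (n+1)f\,\|Vz\|_\infty\qquad(z\in L_i). \tag{6}$$

By separation, $u$ agrees on $L_i$ with some $u'\in(n+1)fD$. Thus $u=u'+\sum_{k\leqslant i}\lambda_ku_k$. Subtracting $\sum\lfloor\lambda_k\rfloor u_k$ from $u$, we may assume that $0\leqslant\lambda_k<1$. Then $u\in 2^i(n+1)fD$, as required.

To prove (ii) for $i+1$, let $Wz\leqslant c$ be the system formed by $Vz\leqslant b$ and $\pm u_kz\leqslant 0$ for $k=1,\dots,i+1$. It determines $Q_{i+1}$, and $c\geqslant 0$. All rows of $W$ are integral and lie in $\gamma D$. By multilinearity of the determinant,

$$\Delta_j(W)\leqslant\gamma^n\Delta_j(V). \tag{7}$$

Write $W=(W',W'')$, where $W'$ consists of the first $j$ columns. Suppose that a point $q$ of the cube with half-side $\rho-(i+1)a$ is not in $\pi(Q_{i+1})$. By Farkas' lemma there is a vector $y\geqslant 0$ with $yW'=0$ and $yW''q>yc$. We may take $y$ on an extreme ray of $\{y\geqslant 0\mid yW'=0\}$. Its support is then a minimal dependent set of rows of $W'$. By Cramer's rule we may scale $y$ to be integral, with components at most $\Delta_j(W)$.

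The vector $\beta=yW''$ is integral, and it is nonzero since $\beta q>yc\geqslant 0$. Let $q'=q+a\operatorname{sgn}\beta$, the sign being taken componentwise. By (ii) for $i$, we have $q'=\pi(z)$ for some $z\in Q_i$. Since $0\in Q_i$, we have $|u_{i+1}z|\leqslant f$. So $z$ violates at most one inequality of $Wz\leqslant c$, and by at most $f$. Using (7), we obtain

$$yc+a<\beta q+a\leqslant\beta q'=yWz\leqslant yc+f\Delta_j(W)\leqslant yc+a,$$

which is impossible. ∎

Next we count the irreducible vectors in a simplicial part of a cone. The ordering used in the proof is that of Gram–Schmidt orthogonalization with pivoting.

**PROPOSITION 2.** *Let $K=\{w\mid Vw\geqslant 0\}$ be a pointed cone, with $V$ integral. Let $r_1,\dots,r_d$ be linearly independent integral vectors in $K$, of length at most $\ell$. Then the cone generated by $r_1,\dots,r_d$ contains at most*

$$c_n\prod_{j=1}^{n-1}\min\{\ell,\Delta_j(V)\} \tag{8}$$

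*irreducible vectors of $K$.*

*Proof.* Let $w=x_1+\dots+x_d$ be irreducible, where $x_i=\mu_ir_i$ and $\mu_i\geqslant 0$. Then $\mu_i\leqslant 1$, since otherwise $w-r_i$ would be a nonzero integral vector in $K$. The polytope

$$Q=\{z\mid 0\leqslant Vz\leqslant Vw\}$$

satisfies the hypotheses of Proposition 1, and it contains the parallelepiped spanned by $x_1,\dots,x_d$.

Choose the order of the indices successively so that, among $x_i,\dots,x_d$, the vector $x_i$ is farthest from the linear hull of $r_1,\dots,r_{i-1}$. Call this distance $h_i$. Then $\ell\geqslant h_1\geqslant\dots\geqslant h_d$. Orthonormalize $r_1,\dots,r_d$ in this order, and extend the result to an orthonormal basis $g_1,\dots,g_n$. This basis can be chosen to depend only on the order. We have

$$g_ix_k=0\quad(k<i),\qquad g_ix_i=h_i,\qquad |g_ix_k|\leqslant h_i\quad(k>i). \tag{9}$$

Suppose $h_i>0$. By (9), the matrix with columns $x_1,\dots,x_i$ in the basis $g_1,\dots,g_i$ is $\operatorname{diag}(h_1,\dots,h_i)\,T$, where $T$ is upper triangular with unit diagonal and entries in $[-1,1]$. The absolute row and column sums of $T^{-1}$ are at most $2^{i-1}$, and hence so is its operator norm. So the parallelepiped spanned by $x_1,\dots,x_i$ contains an $i$-dimensional ball of radius $2^{-i}h_i$. Proposition 1 gives $h_i\leqslant c_n\Delta_{n-i}$.

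Now (9) implies $|g_iw|\leqslant nh_i$ for $i\leqslant d$, while $g_iw=0$ for $i>d$. Therefore

$$|g_iw|\leqslant c_n\min\{\ell,\Delta_{n-i}\}\qquad(i=1,\dots,n). \tag{10}$$

The unit cubes centered at the integral vectors satisfying (10) have disjoint interiors, and they lie in the box obtained by adding $\sqrt n$ to each bound. Each minimum in (10) is at least 1, and $\Delta_0=1$. Comparing volumes, and summing over the $d!$ orders, we get (8). ∎

Let $P\neq\mathbb R^n$ be a rational polyhedron of full dimension. A *direction matrix* for $P$ is an integral matrix $V$ such that the normal cone of each minimal face equals $\{w\mid V'w\geqslant 0\}$ for some set $V'$ of rows of $V$. Such a matrix always exists. If $P$ has vertices, one may take the primitive integral edge directions, with both signs. If $P$ is an integral polytope, one may take all differences of vertices.

A *flag* is a maximal chain of nonempty proper faces of $P$. For a facet $F$, let $\varphi(F)$ be the number of flags containing $F$, and let $a_F$ be the primitive integral outer normal of $F$.

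**THEOREM 3.** *Let $P\neq\mathbb R^n$ be a rational polyhedron of full dimension, with direction matrix $V$. The number of inequalities in its unique minimal total dual integral system with integral left hand sides satisfies*

$$s(P)\leqslant c_n\sum_{F}\varphi(F)\prod_{j=1}^{n-1}\min\{|a_F|,\Delta_j(V)\}, \tag{11}$$

*where $F$ runs through the facets of $P$.*

*Proof.* We use the pulling triangulation of the normal cones, with the shortest facet normals pulled first. For each nonzero normal cone $G$, let $r(G)$ be a shortest vector among the $a_F$ generating the extreme rays of $G$. A flag corresponds to a chain of normal cones $G_1\subset\dots\subset G_d$, where $G_i$ has dimension $i$ and $G_d$ belongs to a minimal face. If $F$ is the facet in the flag, then $a_F$ generates $G_1$, which is an extreme ray of each $G_i$. So

$$|r(G_i)|\leqslant|a_F|\qquad(i=1,\dots,d). \tag{12}$$

Let $w$ belong to the normal cone $G_d$ of a minimal face. Subtract from $w$ the largest multiple of $r(G_d)$ that leaves it in $G_d$. The result lies in a facet $G_{d-1}$ of $G_d$ that does not contain $r(G_d)$. Continuing in this way, we find a flag for which $r(G_1),\dots,r(G_d)$ are linearly independent and generate a cone containing $w$.

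For each flag that arises, apply Proposition 2 with $K=G_d$ and, by (12), with $\ell=|a_F|$. Summation gives (11). ∎

Theorem 3 implies (3). It also gives $s(P)\leqslant c_n\varphi(P)M^{n-1}$ if $P$ is determined by inequalities with integral left hand side coefficients in $[-M,M]$. The exponent $n-1$ is right, as is shown by the polar of the cone generated by $e_1,e_1+Me_2,\dots,e_1+Me_n$. Here and below, the $e_i$ are the unit vectors.

## 3. INTEGRAL POLYTOPES IN FIXED DIMENSION

Both of our lower bounds rest on the following observation.

**PROPOSITION 4.** *Let $u_1,\dots,u_d$ be a basis of $\mathbb Z^d$, and let $e=\eta_1u_1+\dots+\eta_du_d$ be integral, with all $\eta_i\neq 0$. Let $W$ be the matrix with rows $e$ and $-(\operatorname{sgn}\eta_i)u_i$ for $i=2,\dots,d$. Then $W$ is nonsingular, and the number of irreducible vectors of $\{w\mid Ww\geqslant 0\}$ is at least*

$$\prod_{i=2}^d\max\left\{1,\frac{|\eta_1|}{d\,|\eta_i|}\right\}. \tag{13}$$

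*Proof.* The matrix is nonsingular because $\eta_1\neq 0$. In the unimodular coordinates $x_1=(\operatorname{sgn}\eta_1)u_1w$ and $x_i=-(\operatorname{sgn}\eta_i)u_iw$ for $i\geqslant 2$, the cone is given by

$$x_2,\dots,x_d\geqslant 0,\qquad |\eta_2|x_2+\dots+|\eta_d|x_d\leqslant|\eta_1|x_1.$$

So $x_1>0$ on its nonzero vectors, and each of its integral vectors with $x_1=1$ is irreducible. These include all integral vectors with $x_1=1$ and $0\leqslant x_i\leqslant|\eta_1|/(d|\eta_i|)$ for $i\geqslant 2$. ∎

If $W$ is nonsingular, the simplex spanned by $0$ and the rows of $W$ has normal cone $-\{w\mid Ww\geqslant 0\}$ at $0$. So (13) is a lower bound for the size of its minimal system.

**THEOREM 5.** *Let $R_1\geqslant\dots\geqslant R_n\geqslant 2$ be integers. Each full-dimensional integral polytope $P$ in the box $[0,R_1]\times\dots\times[0,R_n]$ satisfies*

$$s(P)\leqslant c_n\,R_1^{\,n-1}R_2^{\,n-2}\cdots R_{n-1}. \tag{14}$$

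*The box contains an integral simplex that attains this bound, up to a factor depending only on $n$.*

*Proof.* We charge the flags to the surface area, an idea familiar from Andrews' work on lattice polytopes [2]. Triangulate a facet $F$ into $t$ simplices whose vertices are vertices of $F$. The integral vectors orthogonal to $a_F$ form a lattice of determinant $|a_F|$. So each simplex has $(n-1)$-dimensional volume at least $|a_F|/(n-1)!$.

Each flag $F_0\subset\dots\subset F_{n-1}=F$ admits a chain $\tau_0\subset\dots\subset\tau_{n-1}$ of simplices of the triangulation with $\tau_i\subseteq F_i$ and $\dim\tau_i=i$. Indeed, the triangulation restricts to one of $F_i$, in which $\tau_{i-1}$ is a face of some $i$-dimensional simplex. The chain determines the flag, and hence $\varphi(F)\leqslant n!\,t$. Since the surface area of $P$ is at most that of the box,

$$\sum_F\varphi(F)\,|a_F|\leqslant n!\,(n-1)!\sum_F\operatorname{vol}_{n-1}(F)\leqslant 2(n!)^2R_1\cdots R_{n-1}. \tag{15}$$

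Let $V$ consist of the differences of vertices of $P$. Then $\Delta_j\leqslant j!\,R_1\cdots R_j$. In (11), bound the factor with $j=n-1$ by $|a_F|$, and each other factor by $\Delta_j$. Together with (15), this gives

$$s(P)\leqslant c_n\prod_{j=1}^{n-1}(R_1\cdots R_j),$$

which is (14).

For the lower bound, put $k_j=R_j-1$, and apply Proposition 4 with

$$u_1=e_1,\qquad u_{j+1}=e_{j+1}-k_je_j\quad(1\leqslant j<n),\qquad e=e_n.$$

Here $\eta_i=k_i\cdots k_{n-1}$. The resulting simplex has vertices

$$0,\quad k_1e_1-e_2,\quad\dots,\quad k_{n-1}e_{n-1}-e_n,\quad e_n, \tag{16}$$

so an integral translate of it lies in the box. By (13), its minimal system has at least $n^{-n}\prod_{j=1}^{n-1}(k_1\cdots k_j)$ inequalities, and $k_j\geqslant R_j/2$. ∎

Taking all $R_j$ equal gives (4). In that case the count for (16) is essentially a count of partitions into powers of an integer, a problem studied by Mahler [14]. The simplices (16) also show that the product in (3) has the right order of magnitude.

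Theorem 5 yields a bound in terms of volume alone. Bárány and Vershik [3] showed that a full-dimensional integral polytope $P$ is carried by some affine automorphism of $\mathbb Z^n$ into a box with sides parallel to the axes and volume at most $c_n\operatorname{vol}P$. Such maps preserve $s(P)$, so

$$s(P)\leqslant c_n(\operatorname{vol}P)^{n-1}.$$

This is best possible for fixed $n$, by (16) with $k_2=\dots=k_{n-1}=1$.

## 4. INTEGRAL POLYTOPES IN GROWING DIMENSION

The constant in Proposition 1 is too large to give (5). We replace that proposition by an estimate with an explicit small constant. Its proof refines the rounding argument of Cook, Gerards, Schrijver, and Tardos [5].

**PROPOSITION 6.** *Let $w$ be irreducible in the pointed cone $K=\{z\mid Vz\geqslant 0\}$, where $V$ is integral. Then $V$ has linearly independent rows $v_1,\dots,v_n$ such that*

$$0\leqslant v_jw\leqslant n\Delta_j(V)\qquad(j=1,\dots,n). \tag{17}$$

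*Proof.* Choose $v_j$ to minimize $vw$ among the rows $v$ outside the linear hull of $v_1,\dots,v_{j-1}$. Suppose that (17) fails for $j=k+1$, and let $E$ be the linear hull of $v_1,\dots,v_k$. Then

$$vw>n\Delta_{k+1}\qquad\text{for each row } v\notin E. \tag{18}$$

Choose a set $J$ of $k$ columns on which $v_1,\dots,v_k$ are independent. Write $w=w'+w''$, with $w'$ supported on $J$ and $w''\in E^\perp$.

The vector $w'$ lies in the pointed cone

$$\{z\in\mathbb R^J\mid vz\geqslant 0\text{ for all rows }v\in E\}.$$

So it is a nonnegative combination of at most $k$ extreme rays of this cone. Each such ray is determined by $k-1$ independent rows. By Cramer's rule it has an integral generator $g$ for which $vg$ is, up to sign, the determinant of these rows and $v$ on the columns $J$.

Similarly, for each $l\notin J$ define an integral vector $g$ by letting $vg$ be the determinant of $v_1,\dots,v_k,v$ on the columns $J\cup\{l\}$. These $n-k$ vectors form a basis of $E^\perp$. Thus

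$$w=\sum_i\mu_ig_i,$$

with at most $n$ terms, where each $g_i$ is integral and $|vg_i|\leqslant\Delta_{k+1}$ for all rows $v$.

Let $z=\sum_i m_ig_i$, where $m_i$ is an integer nearest to $\mu_i/2$. If $\mu_i\geqslant 0$, then $0\leqslant m_i\leqslant\mu_i$. Hence $0\leqslant vz\leqslant vw$ for the rows $v\in E$. For the other rows, (18) gives

$$\left|vz-\tfrac12vw\right|\leqslant\tfrac12n\Delta_{k+1}<\tfrac12vw.$$

Such rows exist, as $V$ has rank $n$. So $z$ and $w-z$ are nonzero integral vectors in $K$, contrary to irreducibility. ∎

For the lower bound we need unimodular matrices with small entries and very large inverses. Alon and Vũ [1], extending work of Håstad [9], showed that the inverse of a $\{0,1\}$-matrix of order $n$ can have an entry of size $n^{(1/2+o(1))n}$. We need this growth for every $R$, and for a whole row of the inverse, spread over many scales. Like theirs, our construction uses Sylvester's Hadamard matrices.

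**PROPOSITION 7.** *Let $R,L$ be positive integers, and let $m\geqslant 2$ be a power of 2. Put*

$$q=4m-1,\qquad d=2qL,\qquad N=(mR^2)^{q-2}.$$

*There is a basis $u_1,\dots,u_d$ of $\mathbb Z^d$ with components in $\{0,\dots,R\}$, divided into $L$ consecutive groups of $2q$ vectors, and there is a unit vector $e=\sum\eta_iu_i$, such that $|\eta_1|=N^L$ and*

$$0<|\eta_i|\leqslant 2N^{L-t+1}\qquad\text{whenever } u_i \text{ is in group } t. \tag{19}$$

*Proof.* Index the rows and columns of a $\{0,1\}$-matrix $S$ by the nonzero vectors of a binary space with $4m$ elements, and let its entries be the inner products modulo 2. Then $S$ is symmetric of order $q$. Each row has $2m$ ones, and two different rows have $m$ ones in common. So

$$S^2y=m\big(y+(y_1+\dots+y_q)\mathbf 1\big), \tag{20}$$

where $\mathbf 1$ is the all-one vector.

We describe the $u_i$ as linear forms. Each group has its own variables $y,z\in\mathbb R^q$. Let $x$ denote the variable $y_{q-1}$ of the preceding group, with $x=0$ in the first group. The $2q$ forms of the group are, in this order,

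$$\begin{aligned}
\alpha&=y_1+x,\\
\tau&=y_1+\dots+y_q,\\
p_i&=z_i+R(Sy)_i&&(i=1,\dots,q),\\
\sigma_j&=y_{j+1}+R(Sz)_j&&(j=1,\dots,q-2).
\end{aligned}\tag{21}$$

Their coefficients lie in $\{0,\dots,R\}$. Put $\lambda=mR^2$. By (20) and the equations for $\tau$ and $p$, the equations for $\sigma$ are equivalent to

$$y_{j+1}=\lambda y_j+\lambda\tau+\sigma_j-R(Sp)_j\qquad(j=1,\dots,q-2). \tag{22}$$

So for any integral values of the forms we can solve successively, in integers, for $y_1,\dots,y_{q-1}$, then for $y_q$, and then for $z$. Doing this group by group shows that the forms are a basis of $\mathbb Z^d$.

Iterating (22) gives

$$y_{q-1}=-Nx+N\alpha+\sum_{j=1}^{q-2}\lambda^{q-2-j}\big(\lambda\tau+\sigma_j-R(Sp)_j\big). \tag{23}$$

Each of the $2q$ forms has a nonzero coefficient in (23). For $p_i$ this holds because column $i$ of $S$ has $2m\geqslant 4$ ones, and only two rows of $S$ are omitted. Since $\lambda\geqslant\max\{2,R\}$, all these coefficients are at most $2N$ in absolute value.

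Let $e$ correspond to the variable $y_{q-1}$ of the last group. When we substitute (23) repeatedly, the coefficients from group $t$ are multiplied by $(-N)^{L-t}$. This proves (19), and shows that $|\eta_1|=N^L$. ∎

**THEOREM 8.** *Let $R$ be a positive integer. Each full-dimensional integral polytope $P\subseteq[0,R]^n$ satisfies*

$$s(P)\leqslant(nR^2)^{n^2/4+Cn}, \tag{24}$$

*where $C$ is an absolute constant. Moreover, $[0,R]^n$ contains a full-dimensional integral simplex $P$ with*

$$s(P)\geqslant(nR^2)^{(1/4-o(1))n^2}, \tag{25}$$

*where $o(1)$ tends to zero as $n\to\infty$, uniformly in $R$.*

*Proof.* Put $T=nR^2$. In this proof, $O(\cdot)$ hides only absolute constants. Let $V$ consist of the differences of vertices of $P$. By Hadamard's inequality, $\Delta_j\leqslant T^{j/2}$ for $j\leqslant n$, and $|a_F|\leqslant\sqrt n\,\Delta_{n-1}\leqslant T^{n/2}$ for each facet $F$. The proof of (15) also applies when $R=1$, and gives $\varphi(P)\leqslant T^{O(n)}$.

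As in the proof of Theorem 3, the normal cones of the vertices are covered by at most $\varphi(P)$ simplicial cones. Each of these is generated by facet normals $r_1,\dots,r_n$ in one normal cone $K$. Fix one of them. If $w=\sum\mu_ir_i$ belongs to it and is irreducible in $K$, then $0\leqslant\mu_i\leqslant 1$. Each nonzero $\mu_i$ is at least

$$|\det(r_1,\dots,r_n)|^{-1}\geqslant T^{-n^2/2}.$$

Put two such vectors in the same class if, for each $i$, their coefficients $\mu_i$ are both zero or lie in the same interval $(2^{-k-1},2^{-k}]$ with $k$ an integer. There are at most $(n^2\log_2T+2)^n\leqslant T^{O(n)}$ classes.

Choose a vector $\bar w$ in a class, and take rows $v_1,\dots,v_n$ for $\bar w$ as in Proposition 6. For each $w$ in the class, both $w$ and $2\bar w-w$ lie in $K$. So $0\leqslant v_jw\leqslant 2n\Delta_j$ for all $j$. The integers $v_jw$ determine $w$, and hence the class has at most

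$$\prod_{j=1}^n(2n\Delta_j+1)\leqslant(3n)^n\,T^{n(n+1)/4}$$

elements. Multiplying by the numbers of classes and of cones proves (24).

To prove (25), let $n$ be large. Let $m$ be the largest power of 2 not exceeding $n/\log n$, and put $q=4m-1$, $L=\lfloor(n-1)/(2q)\rfloor$, and $d=2qL$. Apply Proposition 4 to the basis of Proposition 7. We obtain a nonsingular matrix $W$ of order $d<n$, each row of which lies in $[0,R]^d$ or in $[-R,0]^d$. By (13) and (19), the cone $\{w\mid Ww\geqslant 0\}$ has at least

$$\prod_{t=2}^L\left(\frac{N^{t-1}}{2d}\right)^{2q}\geqslant(2d)^{-d}\,(mR^2)^{q(q-2)L(L-1)} \tag{26}$$

irreducible vectors. Here $q$ and $L$ tend to infinity, and $2qL=(1-o(1))n$. Also $\log(mR^2)=(1-o(1))\log T$, uniformly in $R$. So (26) is at least $T^{(1/4-o(1))n^2}$.

It remains to remove the negative entries. Form a matrix $W^+$ of order $n$ with the following rows, written in blocks of lengths $d$, $1$, and $n-d-1$:

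- $(v,0,0)$, for each nonnegative row $v$ of $W$;
- $(v+R\mathbf 1,R,0)$, for each other row $v$ of $W$;
- $(\mathbf 1,1,0)$;
- the unit vectors $e_{d+2},\dots,e_n$.

Its entries lie in $\{0,\dots,R\}$. It is nonsingular, since subtracting multiples of $(\mathbf 1,1,0)$ from other rows makes it block triangular with diagonal blocks $W$ and an identity matrix. Setting the last $n-d$ inequalities of $W^+w\geqslant 0$ to equality gives the face

$$\{(w,-\mathbf 1w,0)\mid Ww\geqslant 0\}.$$

An irreducible vector of a face is irreducible in the whole cone. Hence the simplex spanned by $0$ and the rows of $W^+$ satisfies (25). ∎

In particular, there are $\{0,1\}$-simplices for which every t.d.i. description with integral left hand sides needs $n^{(1/4-o(1))n^2}$ inequalities, although they have only $n+1$ facets.

The upper bounds also apply to the minimal bases of [15, Proposition 1]. Let $K=\{w\mid Vw\geqslant 0\}$ be pointed and of full dimension, with $V$ integral and with entries in $[-R,R]$. Then $K$ is the normal cone at $0$ of the convex hull of $0$ and the rows of $-V$. So $K$ has at most $s(n,2R)$ irreducible vectors, however many rows $V$ has.

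If a nonempty integral polytope $P\subseteq[0,R]^n$ does not have full dimension, uniqueness fails, but a bound on the size remains. By repeatedly adjoining a vertex of the cube outside the current affine hull, we make $P$ a face of a full-dimensional integral polytope in the cube. Turning inequalities of a t.d.i. system into equations preserves total dual integrality [16, Theorem 22.2]. So $P$ has a t.d.i. description with integral left hand sides and at most $2s(n,R)$ inequalities.
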